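# Spectral compressions of R-diagonal random variables and the free multiplicative semigroup

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $x$ be a possibly unbounded $R$-diagonal random variable with $\varphi(\log^+|x|)<\infty$, which has trivial kernel and is not a multiple of a unitary. For every Borel set $B$ of positive Brown measure, we compute the singular value distribution of the compression $x_B$ of $x$ to its Haagerup–Schultz subspace. If $B$ is a sector of angle $2\pi/s$ with vertex $0$, then $|x_B|^{2s}$ has the law $\mu_{|x|^2}^{\boxtimes s}$. This is a multiplicative counterpart of the Nica–Speicher compression theorem. If $B$ is a disc shrinking to a nonzero interior point of the support of the Brown measure, then the centered and rescaled compression converges in $*$-moments to a circular variable.

## 1 Introduction

We study compressions of an $R$-diagonal random variable $x$ by its own spectral projections. Compressions by a projection *free* from $x$ were described by Campbell, O'Rourke and Renfrew [3] for bounded $x$, and by Kargin [19] for unbounded $x$. They realize the additive semigroup $\mu^{\boxplus s}$ of the Brown measure $\mu$ of $x$, and for finite variance their rescaled Brown measures tend to the circular law. The $S$-transform formula in these papers computes $\mu^{\boxplus s}$ from the outermost part of $\mu$, of mass $1/s$. This suggests cutting out a part of the Brown measure directly and asking which operator remains.

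For a Borel set $B\subset\mathbb C$ with $\mu(B)>0$, the cut is made by the Haagerup–Schultz projection $P=P(x,B)$. We call $x_B=[PxP]$ the *spectral compression* of $x$ to $B$. Its matrix analogue is the restriction to the span of the generalized eigenvectors with eigenvalues in $B$.

Dykema and Haagerup [5, 6] described spectral compressions of circular and circular free Poisson variables, whose triangular models have independent Gaussian entries above the diagonal. For bounded $R$-diagonal variables, Śniady and Speicher [24] constructed the invariant subspaces corresponding to discs centered at $0$. We know of no earlier computation of the law of $|x_B|$ for a general $R$-diagonal $x$ and a set $B$ without rotational symmetry.

Throughout, we assume:

**(H)** *$x=uh\in\mathcal A^\Delta$ is $R$-diagonal, and $h=|x|$ has trivial kernel and is not a scalar.*

The first result says that $x$ is locally circular.

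**Theorem 1.1.** *Assume (H). Let $\|x^{-1}\|_2^{-1}<|z_0|<\|x\|_2$, where the norms may be infinite, and let $B_\varepsilon=\{z:|z-z_0|<\varepsilon\}$. Then $x_{B_\varepsilon}$ is bounded for small $\varepsilon$. As $\varepsilon\to0$, all $*$-moments of $\varepsilon^{-1}(x_{B_\varepsilon}-z_0)$ converge to those of a standard circular variable.*

In contrast with the limit theorem of [19], no finite variance is needed, and the conclusion concerns the whole $*$-distribution.

Next we cut along rays. Nica and Speicher [23] showed that if a self-adjoint $a$ has law $\nu$, and $P$ is a free projection of trace $1/s$, then $s[PaP]$ has law $\nu^{\boxplus s}$. The multiplicative powers $\nu^{\boxtimes s}$, $s\ge1$, of a measure on $(0,\infty)$ are defined by $S_{\nu^{\boxtimes s}}=S_\nu^s$. Belinschi and Bercovici [1] constructed them by complex analysis. We show that they also come from compressions.

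Put
$$q(t)=1/S_{h^2}(t-1),\qquad 0<t<1 .$$
The disc of radius $\sqrt{q(t)}$ centered at $0$ has Brown measure $t$.

**Theorem 1.2.** *Assume (H), and let $\nu$ be the law of $h^2$. Let $s\ge1$, $B=\{z\neq0:0<\arg z<2\pi/s\}$ and $P=P(x,B)$. Then $\varphi(P)=1/s$, and*
$$[Ph^2P]^s=|x_B|^{2s}\quad\text{has the law}\quad \nu^{\boxtimes s}.$$
*More generally, let $0\le t_1<t_2\le1$ and $B=\{\sqrt{q(t)}e^{i\phi}:t_1<t<t_2,\ 0<\phi<2\pi/s\}$. Then*
$$S_{|x_B|^{2s}}(z)=S_{h^2}\big((t_2-t_1)z+t_2-1\big)^s,\qquad -1<z<0. \tag{1}$$

We claim no novelty for the radial case $s=1$ with $x$ bounded, which is the setting of [24]. For circular $x$, the first assertion can also be obtained by combining [6] with the triangular models of Muttalib–Borodin ensembles in [4, 9].

Both theorems rest on a formula valid for every Borel set. Let $\theta(t)\in[0,1]$ be the fraction of the circle $|z|^2=q(t)$ that lies in $B$, and let
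$$\tilde\theta(t)=\mathrm{p.v.}\int_0^1\frac{\theta(t')}{t-t'}\,dt' .$$

**Theorem 1.3.** *Assume (H), let $\mu(B)>0$, and let $\nu_B$ be the law of $|x_B|^2$. For every real $\xi\ne0$,*
$$\int_0^\infty\lambda^{i\xi}\,d\nu_B(\lambda)=\frac1{\mu(B)}\int_0^1\frac{\sinh(\pi\xi\theta(t))}{\pi\xi}\,\Big(q(t)\,e^{\tilde\theta(t)}\Big)^{i\xi}\,dt. \tag{2}$$
*In particular, $\nu_B$ depends on $B$ only through $\theta$.*

For $B=\mathbb C$, this is the moment formula of Haagerup and Möller [15] at imaginary exponents.

The idea of the proof is to replace the Schur form of a bi-unitarily invariant matrix by its QR factor, with independent phases attached to the rows. The relative entropy of the two models is at most $\log N!$, which is too small to change the limiting $*$-distribution. In the second model, the block belonging to any chosen set of eigenvalues satisfies an exact trace identity. Spherical functions were used to relate eigenvalues and singular values by Kieburg and Kösters [21], and the shift of parameters behind our identity is a device used by Gorin and Sun [12].

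Section 2 fixes notation and collects the results we quote. Section 3 proves Theorems 1.3, 1.2 and 1.1, in this order. An estimate for Cholesky factors is proved in the Appendix.

## 2 Preliminaries and Notation

### Basic notions

Let $(\mathcal A,\varphi)$ be a von Neumann algebra with a faithful normal tracial state. We write $\widetilde{\mathcal A}$ for the algebra of affiliated operators, and $\mathcal A^\Delta$ for the subalgebra defined by $\varphi(\log^+|y|)<\infty$. An $R$-diagonal variable is a product $uh$ of a Haar unitary and a positive operator that are $*$-free.

The symbol $[PyP]$ denotes $PyP$ in the corner algebra with its normalized trace. We write $\pi_s(y)=[PyP]$ when $P$ is free from $y$ and has trace $1/s$. For matrices, $\operatorname{tr}$ is the normalized trace. All norms $\|\cdot\|_p$ refer to normalized traces.

### Convergence of unbounded variables

A *resolvent moment* $\mathfrak m(y)$ is the trace of a word in the four entries of
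$$\begin{pmatrix}-i&y\\y^*&-i\end{pmatrix}^{-1}=\begin{pmatrix}i(1+yy^*)^{-1}&y(1+y^*y)^{-1}\\y^*(1+yy^*)^{-1}&i(1+y^*y)^{-1}\end{pmatrix}.$$
These moments determine $y$ up to a trace-preserving isomorphism of $W^*(y)$. They are bounded and, by the resolvent identity, Lipschitz for $\|\cdot\|_1$. We write $y_n\Rightarrow y$ if all of them converge. This implies weak convergence of the laws of $|y_n|$.

Call a sequence $(y_n)$ *tight* if the laws of $|y_n|$ are tight. Let $\mathcal M$ be the tracial ultraproduct of the ambient algebras along a free ultrafilter $\omega$. The elements of $\mathcal M$ represented by $y_n1_{[0,K]}(|y_n|)$ converge in measure, as $K\to\infty$, to some $y_\omega\in\widetilde{\mathcal M}$.

A tight sequence equals a bounded one up to an error whose support has arbitrarily small trace. Such approximations are compatible with sums, products and adjoints. Hence $(y_n)\mapsto y_\omega$ is a $*$-homomorphism, and so it preserves resolvents. Thus $y_n\Rightarrow y$ exactly when $(y_n)$ is tight and every $y_\omega$ is a copy of $y$. In particular, $\Rightarrow$ is preserved by $*$-polynomials.

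### The $S$-transform and the Brown measure

For a probability measure $\nu$ on $(0,\infty)$, let $\psi_\nu(y)=\int\frac{y\lambda}{1-y\lambda}\,d\nu(\lambda)$ for $y<0$. Put $S_\nu(z)=\frac{1+z}z\psi_\nu^{(-1)}(z)$ for $-1<z<0$, and $q_\nu(t)=1/S_\nu(t-1)$. The following facts are essentially contained in [15].

**Lemma 2.1.**

(a) *The function $q_\nu$ is real-analytic, and $q_\nu'>0$ unless $\nu$ is a point mass. Moreover, $q_\nu(0+)=(\int\lambda^{-1}d\nu)^{-1}$ and $q_\nu(1-)=\int\lambda\,d\nu$.*

(b) *The value $q_\nu(t)$ is weakly continuous in $\nu$. Pushing $\nu$ forward by $\lambda\mapsto1/\lambda$ replaces $q_\nu(t)$ by $1/q_\nu(1-t)$.*

(c) *The function $q_\nu$ is the only positive, continuous, nondecreasing function such that, for all real $\xi\neq0$,*
$$\int\lambda^{i\xi}\,d\nu(\lambda)=\frac{\sinh\pi\xi}{\pi\xi}\int_0^1\Big(\frac t{1-t}\,q_\nu(t)\Big)^{i\xi}dt. \tag{3}$$

*Proof.* Let $F(w)=\int\frac w{w+\lambda}\,d\nu=1+\psi_\nu(-1/w)$ for $w>0$. By the definition of $S_\nu$, the inverse function of $F$ is $\frac t{1-t}q_\nu(t)$. This gives (b). It also gives
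$$q_\nu(F(w))=\Big(\int\frac{d\nu}{w+\lambda}\Big)^{-1}-w,$$
from which (a) follows, with the Cauchy–Schwarz inequality for the sign of the derivative.

Next, $F$ is the distribution function of $\lambda v/(1-v)$, where $\lambda$ has law $\nu$ and $v$ is independent and uniform on $(0,1)$. Since $\mathbb E(v/(1-v))^{i\xi}=\pi\xi/\sinh\pi\xi$, we obtain (3). Uniqueness holds because a characteristic function determines the quantile function. ∎

Under (H), the Brown measure $\mu$ is the law of $\sqrt{q(t)}e^{i\phi}$, with $t$ and $\phi$ independent and uniform [14, 16]. For $a\geq 0$ with trivial kernel, and for $x$ as in (H), we have [23, 19]
$$S_{\pi_s(a)}(z)=S_a(z/s),\qquad S_{|\pi_s(x)|^2}(z)=\frac{s+z}{1+z}\,S_{h^2}(z/s). \tag{4}$$

### Haagerup–Schultz projections

The Brown measure of $y\in\mathcal A^\Delta$ satisfies $\int\log|z-\zeta|\,d\mu_y(z)=\varphi(\log|y-\zeta|)$ and $\int\log^+|z|\,d\mu_y<\infty$. If $yP=PyP$, then by [16]
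$$\mu_y=\varphi(P)\,\mu_{[PyP]}+\varphi(P^\perp)\,\mu_{[P^\perp yP^\perp]}. \tag{5}$$

**Proposition 2.2** ([17] in the bounded case, [7] in general). *For $y\in\mathcal A^\Delta$ and a Borel set $B$, there is a unique projection $P=P(y,B)\in\mathcal A$ such that $yP=PyP$, $\varphi(P)=\mu_y(B)$, and the two summands in (5) are concentrated on $B$ and $B^c$, respectively.*

By uniqueness, $P(y,B)\in W^*(y)$, and it is preserved by trace-preserving embeddings. The relation $xP=PxP$ gives $|x_B|^2=[Ph^2P]$. Under (H), this operator has trivial kernel.

### Matrix integrals

Let $\mathcal T_k$ be the set of upper triangular $k\times k$ matrices with positive diagonal, and put $V(\lambda)=\prod_{i<j}(\lambda_i-\lambda_j)$. Up to constants depending only on $k$, Lebesgue measure $dX$ on $M_k(\mathbb C)$ takes the following forms [8], where $dU$ is Haar measure:

- $\prod_jR_{jj}^{2(k-j)+1}\,dR\,dU$ for the QR decomposition $X=UR$, with $R\in\mathcal T_k$;
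- $|V(T_{11},\dots,T_{kk})|^2\,dT\,dU$ for the Schur decomposition $X=UTU^*$, with $T$ complex upper triangular;
- $V(\lambda)^2\,d\lambda\,dU$ after passing to $X^*X=U\Lambda U^*$, with $\Lambda=\operatorname{diag}(\lambda_1\le\dots\le\lambda_k)$.

For a positive definite $H$ with upper left corners $H_j$, put
$$r_j(H)=\frac{\det H_j}{\det H_{j-1}}=\frac1{(H_j^{-1})_{jj}} .$$
This is an increasing function of $H$, and $r_j(R^*R)=R_{jj}^2$ for $R\in\mathcal T_k$. The Gelfand–Naimark formula [10] states that, for $\alpha\in\mathbb C^k$,
$$V(\alpha)V(\lambda)\int\prod_{j}r_j(U\Lambda U^*)^{\alpha_j-k+j}\,dU=\Big(\prod_{j<k}j!\Big)\det\big(\lambda_i^{\alpha_j}\big). \tag{6}$$

We also use two standard inequalities.

- An $L$-Lipschitz real function on $U(N)$, with the Hilbert–Schmidt metric, deviates from its Haar mean by more than $\delta$ with probability at most $2e^{-cN\delta^2/L^2}$ [22].
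- Let $\mathbb Q$ have density $e^{-W}$ on an open convex subset of a Euclidean space, with $\operatorname{Hess}W\ge b>0$. Then $W_2(\mathbb P,\mathbb Q)^2\le\frac2b\operatorname{Ent}(\mathbb P|\mathbb Q)$ for every $\mathbb P$ (Talagrand's inequality, see [2]).

Here $W_2$ is the quadratic Wasserstein distance and $\operatorname{Ent}$ is relative entropy.

## 3 Proofs of Main Results

### Recognizing a spectral compression

**Lemma 3.1.** *Let $X_N\Rightarrow x$ be $N\times N$ matrices with $\log^+|X_N|$ uniformly integrable, and let $\mu(B)>0$. Suppose that*
$$X_N=\begin{pmatrix}M_N&*\\0&Z_N\end{pmatrix},$$
*and that the eigenvalue counting measures of $M_N$ and $Z_N$, divided by $N$, converge weakly to $\mu|_B$ and $\mu|_{B^c}$. Then $M_N\Rightarrow x_B$.*

*Proof.* Fix $\omega$. Let $X=X_\omega$, and let $p\in\mathcal M$ be represented by the projections onto the first block. Then $X$ is a copy of $x$, and $Xp=pXp$. Let $\mu=\sigma_1+\sigma_2$ be the decomposition (5) for $X$ and $p$. Write $U_\sigma(\zeta)=\int\log|z-\zeta|\,d\sigma(z)$.

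For $\eta>0$,
$$\frac1{2N}\operatorname{Tr}\log\big(|M_N-\zeta|^2+\eta^2\big)\ge\frac1N\log|\det(M_N-\zeta)| .$$
The left side is Lipschitz in $\zeta$, uniformly in $N$. By uniform integrability, it converges along $\omega$ to $\frac12\varphi\big(p\log(|p(X-\zeta)p|^2+\eta^2)\big)$.

Integrate the inequality against a continuous, compactly supported $\chi\ge0$. The function $\chi*\log|\cdot|$ is continuous and bounded below, so the lower limit of the right side is at least $\int\chi\,U_{\mu|_B}$. Letting $\eta\downarrow0$, and arguing in the same way for $Z_N$, we get
$$\int\chi\,U_{\sigma_1}\ge\int\chi\,U_{\mu|_B},\qquad\int\chi\,U_{\sigma_2}\ge\int\chi\,U_{\mu|_{B^c}} .$$

All four integrals are finite, and the two sides have the same sum. Hence both inequalities are equalities, so $\sigma_1=\mu|_B$ and $\sigma_2=\mu|_{B^c}$. By Proposition 2.2, $p=P(X,B)$. Thus $[pXp]$ is a copy of $x_B$ for every $\omega$. ∎

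**Remark 3.2.** Suppose that uniformly bounded matrices converge to $x$ in $*$-moments and that their eigenvalue distributions converge to $\mu$, as in the single ring theorem [13]. If $\mu(\partial B)=0<\mu(B)$, the lemma shows that their restrictions to the spectral subspaces of $B$ converge to $x_B$. Formula (2) then gives the limiting singular value distribution of these restrictions.

### Triangular ensembles

Call a function $g\ge0$ on $M_k(\mathbb C)$ *invariant* if it depends only on the singular values. For such $g$ and distinct reals $\alpha_1,\dots,\alpha_k$, define a probability measure on $\mathcal T_k$ by
$$\mathbb P_{g,\alpha}(dR)=\frac1{Z(\alpha)}\,g(R)\prod_jR_{jj}^{2\alpha_j+1}\,dR,$$
whenever the normalizing integral $Z(\alpha)$ is finite and positive.

**Lemma 3.3.** *Let $R$ have law $\mathbb P_{g,\alpha}$.*

(a) *One can realize $R^*R$ as $U\Lambda U^*$, where the conditional density of $U$ given $\Lambda$ is proportional to $\prod_jr_j(U\Lambda U^*)^{\alpha_j-k+j}$.*

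(b) *If $\gamma\in\mathbb C$ and $\mathbb E\operatorname{Tr}(R^*R)^{\Re\gamma}<\infty$, then*
$$\mathbb E\operatorname{Tr}(R^*R)^\gamma=\sum_jw_j(\gamma)\,\mathbb ER_{jj}^{2\gamma},\qquad w_j(\gamma)=\prod_{m\ne j}\Big(1+\frac\gamma{\alpha_j-\alpha_m}\Big). \tag{7}$$

*Proof.* Part (a) follows by comparing the first and third forms of $dX$. By the same comparison and (6),
$$V(\alpha)Z(\alpha)=C_k\int g(\Lambda^{1/2})\,V(\lambda)\det\big(\lambda_i^{\alpha_j}\big)\,d\lambda,$$
and the integrand is proportional to the density of $\Lambda$. This identity also holds with $\alpha+\gamma e_j$ in place of $\alpha$. The integrals converge absolutely because $R_{jj}^2$ lies between the extreme eigenvalues of $R^*R$.

By the Leibniz expansion, $(\sum_i\lambda_i^\gamma)\det(\lambda_i^{\alpha_j})$ is the sum of the $k$ determinants in which one exponent is increased by $\gamma$. Therefore
$$\mathbb E\operatorname{Tr}(R^*R)^\gamma=\sum_j\frac{V(\alpha+\gamma e_j)}{V(\alpha)}\cdot\frac{Z(\alpha+\gamma e_j)}{Z(\alpha)},$$
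which is (7). ∎

The weights appear in the partial fraction expansion
$$\prod_m\Big(1+\frac\gamma{y-\alpha_m}\Big)=1+\gamma\sum_j\frac{w_j(\gamma)}{y-\alpha_j}. \tag{8}$$
In particular, $\sum_jw_j(\gamma)=k$. If the differences $\alpha_j-\alpha_m$ are integers, then
$$w_j(\pm1)\ge0,\qquad|w_j(i\xi)|\le\prod_{d\ge1}\Big(1+\frac{\xi^2}{d^2}\Big)=\frac{\sinh\pi\xi}{\pi\xi}. \tag{9}$$

**Lemma 3.4** (Reordering). *Fix a complex diagonal and a permutation of it. Every upper triangular matrix with the first diagonal is unitarily similar to one with the second. The similarity can be chosen so that the induced map on strictly upper triangular parts preserves Lebesgue measure.*

*Proof.* It suffices to exchange two adjacent entries. The matrices $\left(\begin{smallmatrix}z&w\\0&z'\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}z'&w\\0&z\end{smallmatrix}\right)$ are conjugate by a unitary that depends measurably on $w$. Applied to the full matrix, this conjugation preserves triangularity and keeps $w$. For fixed $w$, it acts unitarily on the remaining off-diagonal entries. ∎

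### A matrix model for $x_B$

Let $\nu$ be the law of $h^2$, and let $a_i$ be its $i/(N+1)$-quantile, $1\le i\le N$. Choose a continuous invariant probability density $f$ on $M_N(\mathbb C)$ that vanishes unless the ordered squared singular values satisfy $|\lambda_i/a_i-1|\le1/N$.

For matrices $X$ in the support of $f$, the law of $|X|^2$ tends to $\nu$. Moreover, $\log^+|X|$ is uniformly integrable, because $\frac1{N+1}\sum_i\psi(a_i)\le\int\psi\,d\nu$ for every increasing $\psi\ge0$.

Let $X$ have density $f$. Its QR factor $R^{(N)}$ has law $\mathbb P_{f,(N-1,\dots,1,0)}$. For $0\le n<N$, let $\rho_n=R^{(N)}_{N-n,N-n}$ be the diagonal entry whose parameter is $n$. The next lemma is a version of the relation between Lyapunov exponents and the $S$-transform in [18].

**Lemma 3.5.** *If $n/N\to t\in(0,1)$, then $\rho_n^2\to q(t)$ in probability, and $\mathbb E\rho_n^{\pm2}$ stay bounded.*

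*Proof.* Put $H=X^*X$ and $j=N-n$, so that $\rho_n^2=r_j(H)$. Let $\bar H=\max(H,\eta)$, where $\eta>0$, and let $\bar\nu$ be its limiting law.

The corner $\bar H_j$ is unitarily invariant and $\|\bar H_j^{-1}\|\le1/\eta$. Hence $(\bar H_j^{-1})_{jj}-\operatorname{tr}\bar H_j^{-1}\to0$ in probability. By asymptotic freeness [25], after a truncation of small rank, the spectral distribution of $\bar H_j$ converges to the free compression of $\bar\nu$ with $1/s=1-t$. By (4) and Lemma 2.1(a), $\operatorname{tr}\bar H_j^{-1}\to S_{\bar\nu}(t-1)$. Therefore
$$r_j(H)\le r_j(\bar H)\to q_{\bar\nu}(t).$$
Letting $\eta\to0$ gives $r_j(H)\le q(t)+o(1)$ in probability.

By Jacobi's identity for complementary minors, $1/r_j(H)$ has the same law as $r_{N+1-j}(H^{-1})$. The upper bound for $H^{-1}$, with Lemma 2.1(b), gives the matching lower bound.

For the moments, choose $K$ so that, for large $N$, at most $j/2$ eigenvalues of $H$ exceed $K$. By interlacing, the spectral projection $\Pi$ of $H_j$ for $[0,K]$ has rank $d\ge j/2$. We have $r_j(H)\le K/\Pi_{jj}$, and unitary invariance gives $\mathbb E[1/\Pi_{jj}\mid d]=(j-1)/(d-1)$. Thus $\mathbb E\rho_n^2$ is bounded. The same argument for $H^{-1}$ bounds $\mathbb E\rho_n^{-2}$. ∎

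**Lemma 3.6.** *Let $\Theta^{(N)}$ be diagonal with independent uniform phases, independent of $R^{(N)}$. Then $\Theta^{(N)}R^{(N)}\Rightarrow x$ in probability.*

*Proof.* Fix a resolvent moment $\mathfrak m$ and $\delta>0$, and let $A=\{Y:|\mathfrak m(Y)-\mathfrak m(x)|>\delta\}$. Up to unitary similarity, $X$ is distributed as $W\Lambda^{1/2}$, with $W$ Haar distributed and independent of $\Lambda$. Given $\Lambda$, the quantity $\mathfrak m(X)$ is the normalized trace of a word in $W$, $W^*$ and diagonal contractions. It is $O(N^{-1/2})$-Lipschitz in $W$, and its mean tends to $\mathfrak m(x)$ by asymptotic freeness. Hence $\Pr(X\in A)\le e^{-cN^2}$ for large $N$.

On complex upper triangular matrices $T$ with diagonal $(z_1,\dots,z_N)$, the law $\mathbb P$ of $\Theta^{(N)}R^{(N)}$ and the law $\mathbb S$ of the Schur form of $X$ are
$$\mathbb P(dT)=c_Nf(T)\prod_j|z_j|^{2(N-j)}\,dT,\qquad\mathbb S(dT)=\frac{c_N}{N!}f(T)\,|V(z)|^2\,dT .$$
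The constants do not depend on $f$, and their ratio is found by taking $f$ Gaussian.

Under $\mathbb P$, the phases of the $z_j$ are independent, uniform, and independent of the moduli. For $i<j$, the average of $\log|z_i-z_j|$ over the phases is $\log\max(|z_i|,|z_j|)\ge\log|z_i|$. Summing over $i<j$ gives
$$\operatorname{Ent}(\mathbb P|\mathbb S)\le\log N! .$$
Since $\mathbb S(A)=\Pr(X\in A)$, the entropy inequality yields
$$\mathbb P(A)\le\frac{\operatorname{Ent}(\mathbb P|\mathbb S)+\log2}{\log(1/\mathbb S(A))}\le\frac{\log N!+\log 2}{cN^2}\to0. \qquad∎$$

**Proposition 3.7.** *Let $\mu(B)>0$. For large $N$ there are*

- *distinct integers $\alpha_1,\dots,\alpha_k\in[0,N-1]$,*
- *points $b_1,\dots,b_k\in B$ with $\alpha_j<Nq^{(-1)}(|b_j|^2)<\alpha_j+1$,*
- *an invariant function $g$, compactly supported in $GL_k(\mathbb C)$,*

*such that the following holds for $R$ with law $\mathbb P_{g,\alpha}$ and $\Theta=\operatorname{diag}(b_j/|b_j|)$:*

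(a) *$\frac1N\sum_j\delta_{b_j}\to\mu|_B$ and $\frac1N\sum_j\delta_{\alpha_j/N}\to\theta(t)\,dt$;*

(b) *$R_{jj}$ has the same law as $\rho_{\alpha_j}$;*

(c) *$\Theta R\Rightarrow x_B$ in probability.*

*Proof.* Let $e^{i\phi_n}$ be the phase attached to $\rho_n$ in Lemma 3.6. Take independent $\tau_n$, uniform on $(n/N,(n+1)/N)$, and put $\zeta_n=\sqrt{q(\tau_n)}e^{i\phi_n}$. These points are independent of each other and of $R^{(N)}$, and the average of their laws is $\mu$. By the law of large numbers, in probability,
$$\frac1N\sum_{\zeta_n\in B}\delta_{\zeta_n}\to\mu|_B,\qquad\frac1N\sum_{\zeta_n\notin B}\delta_{\zeta_n}\to\mu|_{B^c}.$$

There are countably many resolvent moments. By Markov's inequality, we can therefore fix a realization of $(\zeta_n)$ for each $N$ so that these two limits hold and Lemma 3.6 remains true with the phases fixed. Let $\alpha_1,\dots,\alpha_N$ list the indices $n$, starting with the $k$ indices for which $\zeta_n\in B$, and put $b_j=\zeta_{\alpha_j}$. This gives (a).

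Use Lemma 3.4 to put the diagonal of $\Theta^{(N)}R^{(N)}$ in this order. The reordering preserves $f$ and Lebesgue measure. Hence the result is the diagonal matrix of reordered phases times a matrix
$$\begin{pmatrix}R&Y\\0&Z\end{pmatrix}\quad\text{with law }\mathbb P_{f,(\alpha_1,\dots,\alpha_N)},$$
whose diagonal entries are the $\rho_{\alpha_j}$. This gives (b). The block $R$ has law $\mathbb P_{g,\alpha}$ with
$$g(M)=\iint f\begin{pmatrix}M&Y\\0&Z\end{pmatrix}\prod_{j>k}Z_{jj}^{2\alpha_j+1}\,dY\,dZ .$$
The function $g$ is invariant, because $f$ is invariant and $dY$ is preserved by left multiplication by a unitary.

By Lemma 3.5, $\frac1N\sum_n\mathbb E\min(1,|\rho_ne^{i\phi_n}-\zeta_n|)\to0$. So the hypotheses of Lemma 3.1 hold in probability for the reordered matrix. Passing to almost surely convergent subsequences gives (c). ∎

### Proof of Theorem 1.3

Take the model of Proposition 3.7 and put $\gamma=i\xi$. Let $K_N$ be the function equal to $w_j(\gamma)$ on $[\alpha_j/N,(\alpha_j+1)/N)$, $1\le j\le k$, and zero elsewhere. By (7),
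$$\frac1N\,\mathbb E\operatorname{Tr}(R^*R)^{\gamma}=\int_0^1K_N(t)\,\mathbb E\rho_{\lfloor Nt\rfloor}^{2\gamma}\,dt. \tag{10}$$
The left side tends to $\mu(B)\int\lambda^\gamma d\nu_B$, because $\nu_B(\{0\})=0$. By Lemma 3.5, $\mathbb E\rho^{2\gamma}_{\lfloor Nt\rfloor}\to q(t)^\gamma$ in $L^1(0,1)$.

By (9), the functions $K_N$ are uniformly bounded. Let $K$ be a weak-$*$ limit point in $L^\infty(0,1)$, and write $G_K(v)=\int K(t)(v-t)^{-1}dt$. Set $y=Nv$ in (8) and use Proposition 3.7(a). This gives
$$G_K(v)=\frac{e^{\gamma G_\theta(v)}-1}\gamma,\qquad v\notin[0,1], \tag{11}$$
a relation of Markov–Krein type [20].

Almost everywhere, $G_\theta(t\pm i0)=\tilde\theta(t)\mp i\pi\theta(t)$. The jump of (11) across the real axis therefore gives
$$K(t)=\frac{\sin(\pi\gamma\theta(t))}{\pi\gamma}\,e^{\gamma\tilde\theta(t)}=\frac{\sinh(\pi\xi\theta(t))}{\pi\xi}\,e^{i\xi\tilde\theta(t)} .$$
So the limit point is unique, and the right side of (10) tends to $\int_0^1K(t)q(t)^\gamma dt$. This is (2). ∎

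### Proof of Theorem 1.2

Here $\theta=\frac1s1_{(t_1,t_2)}$ and $\mu(B)=(t_2-t_1)/s$. On $(t_1,t_2)$ we have $\tilde\theta(t)=\frac1s\log\frac{t-t_1}{t_2-t}$. Apply (2) with $s\xi$ in place of $\xi$, and substitute $t=t_1+(t_2-t_1)v$:
$$\int(\lambda^s)^{i\xi}\,d\nu_B(\lambda)=\frac{\sinh\pi\xi}{\pi\xi}\int_0^1\Big(\frac v{1-v}\,q\big(t_1+(t_2-t_1)v\big)^s\Big)^{i\xi}dv .$$
By Lemma 2.1(c), the function associated with the law of $|x_B|^{2s}$ is $v\mapsto q(t_1+(t_2-t_1)v)^s$. This is (1). The choice $t_1=0$, $t_2=1$ gives the sector, up to a $\mu$-null set. ∎

The first corollary explains why a free compression sees the outer part of the Brown measure.

**Corollary 3.8.** *Assume (H). Let $s>1$, and let $B$ be the exterior of a centered disc with $\mu(B)=1/s$. Then $|x_B|^2$ has the same law as $\pi_s(h^2)$, and*
$$\mu_{|\pi_s(x)|^2}=\mu_{|\pi_s(u)|^2}\boxtimes\mu_{|x_B|^2}.$$

*Proof.* Formula (1) for the full annulus with $t_1=1-1/s$ and $t_2=1$ gives $S_{|x_B|^2}(z)=S_{h^2}(z/s)$. Compare this with (4), where $(s+z)/(1+z)$ is the $S$-transform of $|\pi_s(u)|^2$. ∎

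The second shows that narrow sectors improve integrability.

**Corollary 3.9.** *Assume (H). If $B$ is a sector of angle $2\pi/s$ with vertex $0$, then $\|x_B\|_{2s}=\|x\|_2$.*

*Proof.* By Lemma 2.1(a), the mean of $\nu^{\boxtimes s}$ is $q(1-)^s=\|x\|_2^{2s}$. ∎

### Proof of Theorem 1.1

Replacing $x$ by $x/z_0$, we may assume $z_0=1$. Let $q(t_0)=1$ and $\kappa=q'(t_0)>0$. Write $B=B_\varepsilon$ and $y_\varepsilon=\varepsilon^{-1}(x_B-1)$. Below, $\varepsilon$ is small, constants $C$ do not depend on $\varepsilon$ or $N$, and the limit $N\to\infty$ is taken first.

On the circle $|z|^2=q(t)$, the density of $\mu$ is $1/(\pi q'(t))$. Hence
$$m:=\mu(B)=\frac{\varepsilon^2}\kappa\,\big(1+O(\varepsilon)\big),$$
and $\theta$ vanishes outside an interval $|t-t_0|\le C_0\varepsilon$. Take the model $\Theta R$ of Proposition 3.7. Then $k/N\to m$ and, for large $N$, $|\alpha_j-Nt_0|\le CN\varepsilon$.

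We compare $R$ with an independent matrix $R'$ of law $\mathbb P_{g',\alpha'}$, where
$$g'(M)=\exp\Big(-\frac N\kappa\operatorname{Tr}M^*M\Big),\qquad\alpha_j'=\alpha_j+N\Big(\frac1\kappa-t_0\Big).$$
The entries of $R'$ are independent. Those above the diagonal are complex Gaussian with variance $\kappa/N$. The variable $(R'_{jj})^2$ is $\kappa/N$ times a Gamma variable of shape $\alpha_j'+1$, so it concentrates at $q_0(\alpha_j/N)$, where
$$q_0(t)=1+\kappa(t-t_0).$$

**Step 1: The singular values agree to order $o(\varepsilon)$.** The two models have the same weights $w_j$. By (7), (9) and Lemma 3.5,
$$\mathbb E\operatorname{tr}(R^*R)^{\pm1}\le C,\qquad\mathbb E\operatorname{tr}(R'^*R')^{\pm1}\le C. \tag{12}$$
The proof of Theorem 1.3 shows that the mean spectral distribution of $R'^*R'$ converges to a measure $\nu'$, given by (2) with $q_0$ in place of $q$. The spectral distribution itself converges in probability by the bounded differences inequality, since the rows of $R'$ are independent and changing one row is a rank-one perturbation.

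Let $\Lambda$ and $\Lambda'$ be the ordered eigenvalue matrices of $R^*R$ and $R'^*R'$. Let $\delta$ be the $W_2$-distance between the images of $\nu_B$ and $\nu'$ under $\log$. The bounds (12) give uniform integrability, so
$$\mathbb E\|\log\Lambda-\log\Lambda'\|_2^2\to\delta^2. \tag{13}$$

We claim that $\delta=o(\varepsilon)$. The function $q$ is holomorphic near $t_0$. By (11) and Cauchy's formula, the characteristic function of $\varepsilon^{-1}\log\lambda$ under $\nu_B$ is
$$\Phi(\xi)=\frac1m\oint_{|v-t_0|=2C_0\varepsilon}q(v)^{i\xi/\varepsilon}\ \frac{e^{i\xi G_\theta(v)/\varepsilon}-1}{i\xi/\varepsilon}\ \frac{dv}{2\pi i}.$$
The function $\Phi_0$ corresponding to $\nu'$ is obtained by replacing $q$ with $q_0$.

On the contour, $G_\theta$, $\log q$ and $\log q_0$ are $O(\varepsilon)$, while $\log q-\log q_0=O(\varepsilon^2)$. Hence $\Phi$ and $\Phi_0$ extend to entire functions, with
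$$|\Phi(\xi)|+|\Phi_0(\xi)|\le Ce^{C|\xi|},\qquad|\Phi(\xi)-\Phi_0(\xi)|\le C\varepsilon\,e^{C|\xi|}.$$
By the Paley–Wiener theorem, both rescaled laws are supported in a fixed interval $[-C_1,C_1]$. The second bound and compactness then give $\delta/\varepsilon\to0$. We have also shown that
$$e^{-C_1\varepsilon}\le|x_B|^2\le e^{C_1\varepsilon}. \tag{14}$$
In particular, $x_B$ is bounded.

**Step 2: The matrices can be coupled to order $o(\varepsilon)$.** Write $R^*R=U\Lambda U^*$ as in Lemma 3.3(a), with $(U,\Lambda)$ independent of $R'$. Define $R''\in\mathcal T_k$ by $R''^*R''=U\Lambda'U^*$. By Lemma A.1(b), (12) and (13),
$$\limsup_N\mathbb E\|R-R''\|_1\le C\delta .$$

Since $\prod_jr_j(U\Lambda U^*)=\det\Lambda$, a common shift of the parameters does not change the conditional density in Lemma 3.3(a). In both models it is therefore
$$p(U|\Lambda)\propto\prod_jr_j(U\Lambda U^*)^{\alpha_j-Nt_0-k+j},$$
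and these exponents are at most $CN\varepsilon$ in absolute value. Applying Lemma A.1(a) to the product and to its normalizing integral gives
$$\log\frac{p(U|\Lambda)}{p(U|\Lambda')}\le CN\varepsilon\operatorname{Tr}|\log\Lambda-\log\Lambda'| .$$

Given $\Lambda'$, the unitary defining $R''$ has density $\mathbb E_\Lambda\,p(\cdot|\Lambda)$, whereas the one defining $R'$ has density $p(\cdot|\Lambda')$. Relative entropy is convex and does not increase under maps. Hence
$$\operatorname{Ent}\big(\mathrm{law}(R'')\,\big|\,\mathrm{law}(R')\big)\le CN\varepsilon k\,(\delta+o(1)).$$

The law of $R'$ has density $e^{-W}$ on the convex set $\mathcal T_k$, with $\operatorname{Hess}W\ge2N/\kappa$. By Talagrand's inequality, $R''$ can be coupled with a copy of $R'$, which we again call $R'$, so that $\mathbb E\|R''-R'\|_2^2\le C\varepsilon(\delta+o(1))$. Gluing the couplings gives
$$\limsup_N\mathbb E\|R-R'\|_1\le C\big(\delta+\sqrt{\varepsilon\delta}\big)=o(\varepsilon). \tag{15}$$

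**Step 3: Comparison with a Ginibre matrix.** The strictly upper part of $\varepsilon^{-1}(\Theta R'-1)$ is $\sigma Y$, where $Y$ has independent Gaussian entries of variance $1/k$, and
$$\sigma^2=\frac{k\kappa}{N\varepsilon^2}\to1+O(\varepsilon).$$
Since $q-q_0=O(\varepsilon^2)$ on the relevant interval, the diagonal is within $O(\varepsilon)+o(1)$ of $\operatorname{diag}((b_j-1)/\varepsilon)$ in expected $\|\cdot\|_1$-norm. The empirical measure of the points $(b_j-1)/\varepsilon$ converges to a measure on the unit disc with density $1/\pi+O(\varepsilon)$.

By the Schur decomposition and Lemma 3.4, a $k\times k$ Ginibre matrix with entries of variance $1/k$ is distributed, up to unitary similarity, as $D+Y$. Here $D$ is diagonal, is independent of $Y$, and lists the eigenvalues in any order that we choose as a function of them. By the circular law, we can choose the order so that $D$ matches the points $(b_j-1)/\varepsilon$ with mean error $O(\varepsilon)+o(1)$. Together with (15), this gives
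$$\lim_{\varepsilon\to0}\ \limsup_N\ \mathbb E\big\|\varepsilon^{-1}(\Theta R-1)-(D+Y)\big\|_1=0 .$$

As $N\to\infty$, we have $\varepsilon^{-1}(\Theta R-1)\Rightarrow y_\varepsilon$ and $D+Y\Rightarrow c$ in probability, where $c$ is standard circular [25]. Resolvent moments are bounded and Lipschitz for $\|\cdot\|_1$. Therefore $y_\varepsilon\Rightarrow c$ as $\varepsilon\to0$.

**Step 4: Convergence of $*$-moments.** Let $\bar\Lambda$ be obtained by moving each entry of $\Lambda$ to the nearest point of $[e^{-C_1\varepsilon},e^{C_1\varepsilon}]$. Define $\bar R\in\mathcal T_k$ by $\bar R^*\bar R=U\bar\Lambda U^*$. By (12), (14) and Lemma A.1(b), $\mathbb E\|\bar R-R\|_1\to0$. Hence $\Theta\bar R\Rightarrow x_B$ in probability.

Lemma A.1(c), applied to $\bar\Lambda$ and the identity, gives $\|\bar R-1\|_p\le C_p\varepsilon$. Also $\|\Theta-1\|\le2\varepsilon$. By lower semicontinuity, $\|y_\varepsilon\|_p$ is bounded as $\varepsilon\to0$, for every $p<\infty$.

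By Step 3, the law of each self-adjoint $*$-polynomial in $y_\varepsilon$ converges weakly to the law of the same polynomial in $c$. Its second moment is bounded, so its mean converges as well. ∎

### Example: Stable Brown measures with real $\beta\ge1$

The stable Brown measure $\mu_\beta$ of [19] corresponds to $S_{h^2}(z)=(-z)^\beta/(1+z)$. For integer $\beta$, it is realized there by $c\,y^{-\beta}$, with $c$ and $y$ $*$-free circular variables.

Now let $\beta\ge1$ be real, and let $B$ be a sector of angle $2\pi/\beta$. By Theorem 1.2, $|y_B|^{2\beta}$ has $S$-transform $(1+z)^{-\beta}$. By Lemma 2.1(b), its inverse has $S$-transform $(-z)^\beta$. Hence, if $c$ is circular and $*$-free from $y_B$, the $R$-diagonal variable $c\,|y_B|^{-\beta}$ has Brown measure $\mu_\beta$.

## Appendix A Perturbation of Cholesky factors

**Lemma A.1.** *Let $U$ be unitary, let $\Lambda_0,\Lambda_1$ be positive definite diagonal matrices, and put $L=\log\Lambda_1-\log\Lambda_0$. Define $R_0,R_1\in\mathcal T_k$ by $R_i^*R_i=U\Lambda_iU^*$. Then:*

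(a) $\sum_j\big|\log r_j(U\Lambda_1U^*)-\log r_j(U\Lambda_0U^*)\big|\le\operatorname{Tr}|L|$;

(b) $\|R_1-R_0\|_1\le\|L\|_2\,(\operatorname{tr}\Lambda_0+\operatorname{tr}\Lambda_1)^{1/2}$;

(c) $\|R_1-R_0\|_p\le C_p\|L\|_p\max(\|\Lambda_0\|,\|\Lambda_1\|)^{1/2}$ *for $1<p<\infty$.*

*Proof.* Let $\Lambda_*$ be the entrywise minimum of $\Lambda_0$ and $\Lambda_1$. For $i=0,1$, the differences $\log r_j(U\Lambda_iU^*)-\log r_j(U\Lambda_*U^*)$ are nonnegative. Their sum over $j$ is $\operatorname{Tr}(\log\Lambda_i-\log\Lambda_*)$. Adding the two sums gives (a).

For $0\le v\le1$, put $\Lambda_v=\Lambda_0e^{vL}$ and $H_v=U\Lambda_vU^*=R_v^*R_v$, with $R_v\in\mathcal T_k$. The matrix $E_v=\dot R_vR_v^{-1}$ is upper triangular with real diagonal, and
$$E_v+E_v^*=(R_v^*)^{-1}\dot H_vR_v^{-1}.$$
Since $R_v=W_v\Lambda_v^{1/2}U^*$ for some unitary $W_v$, the right side equals $W_vLW_v^*$. Hence $\|E_v\|_2\le\|L\|_2$. Triangular truncation is bounded on the Schatten classes for $1<p<\infty$, uniformly in the dimension [11], so also $\|E_v\|_p\le C_p\|L\|_p$. Integrating $\dot R_v=E_vR_v$ and applying Hölder's inequality gives (b) and (c). ∎
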